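# Approximation Analysis of Multi-Modal Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-modal metric learning usually computes one distance per modality and adds these distances. Existing theory controls the gap between the empirical and the expected risk of such a model, but does not say when the risk can be small. For two classes and an arbitrary distribution, we prove that the pairwise error is at least the product of the Bayes errors of any two complementary groups of modalities, however nonlinear the distances are. A refinement determines, within a factor of four, the least error compatible with prescribed Bayes errors of all groups. For balanced classes and weakly dependent modalities, a single modality is optimal up to a factor independent of the number of modalities. For independent modalities and any number of classes, monotone fusion of distances is accurate only if the classes are close to product sets, with a linear bound and an absolute constant. We also determine the order of the optimal error exponent for conditionally independent modalities.

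## 1 Introduction

The reason to collect several modalities is that together they may reveal what none of them reveals alone. In metric learning they are commonly combined by learning a distance on each modality and summing the results. McFee and Lanckriet [17] did this with kernels, Xia et al. [24] with an online algorithm, and Wu et al. [23] with deep networks. Every method that concatenates separately computed embeddings and compares them by Euclidean distance or inner product has this form.

Lei and Ying [15] began the theoretical study of this model by bounding its generalization gap under group-norm regularizers. Their motivation was the complementarity of modalities. They asked for a treatment of nonlinear distances and for a link between the pairwise risk and classification. Huang et al. [12] and, for pairwise losses, Zhou et al. [25] later compared models trained on different sets of modalities, assuming that the model class contains the true representation. These results leave open whether the class of summed distances contains a good metric at all.

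We show that this class has intrinsic limits, which no kernel, network, regularizer or sample size can remove. Let $L(S)$ be the Bayes error of classification from a group $S$ of modalities.

- For two classes and **every distribution**, a summed distance misjudges whether two examples share a label with probability at least $L(S)L(S^c)$. Combining all splits gives a bound which, for balanced classes, is attained within a factor of four for every possible function $L$ (Theorems 1 and 2).
- For two balanced classes and independent, or well-conditioned Gaussian, modalities, the best pairwise error has the same order as the Bayes error of the best **single** modality (Theorem 4).
- For independent modalities and any number of classes, accurate monotone fusion forces the classes to be close to **conjunctions of single-modality attributes**. The constant depends neither on the number of modalities nor on the number or sizes of the classes (Theorem 8). With $K$ classes, at most $K-1$ modalities are then needed (Corollary 1).
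- For conditionally independent modalities, a weak modality contributes only the **square** of its Bhattacharyya distance to the error exponent (Theorem 9).

The closest earlier ideas come from outside learning theory. In multiplicative secret sharing, a product of two secrets can be written as a sum of locally computed terms exactly when no two uninformed groups cover all players [5, 6]. Theorems 1 and 2 are statistical counterparts of that fact, in which the sum is only thresholded, errors are allowed, and every group may be partly informed. Our construction uses replicated sharing as in [16].

Theorems 4 and 8 resemble the impossibility theorems of Arrow [3] and of Fishburn and Rubinstein [8]. Quantitative results of this type [2, 7, 14, 18] concern a fixed finite set of alternatives, and Muandet [19] applied Arrow's axioms to the aggregation of risks. We use neither setting. Our proof of Theorem 8 combines Reimer's inequality [20] with the product test of quantum information theory [10, 21].

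Section 2 defines the model. Section 3 relates pairwise errors to Bayes errors for two classes. Section 4 treats independent and conditionally independent modalities and gives examples. Section 5 discusses consequences, and Section 6 concludes.

**Notations.** We write $\mathbb N_m=\{1,\dots,m\}$. For $S\subseteq\mathbb N_m$, $S^c$ is its complement and $x^S=(x^l)_{l\in S}$. Indicators are denoted by $\mathbf 1$ and symmetric differences by $\triangle$. All spaces are standard Borel, and all sets and functions are measurable. A *box* is a possibly empty product set $R_1\times\dots\times R_m$.

## 2 Formulation of multi-modal fusion

Let $X=(X^1,\dots,X^m)$ take values in $\mathcal X_1\times\dots\times\mathcal X_m$, and let the label $Y$ take values in a countable set $\mathcal Y$. Labels may be noisy. Let $(X',Y')$ be an independent copy of $(X,Y)$.

**Definition 1.** A *fusion rule* is a function
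$$V(x,x')=F\big(x;\,d_1(x^1,x'^1),\dots,d_m(x^m,x'^m)\big)\in\{0,1\},$$
where the scores $d_l$ are arbitrary real functions and $F(x;\cdot)$ is nonincreasing in each coordinate of $\mathbb R^m$. The rule is *symmetric* if every $d_l$ is symmetric and $F$ does not depend on the query $x$. A symmetric rule is *additive* if $V=\mathbf 1[d\le b]$ with $d=\sum_l d_l$ and $b\in\mathbb R$.

The value $V=1$ declares that the two labels agree. The *pairwise error* is
$$\mathrm{err}(V)=\Pr\{V(X,X')\ne\mathbf 1[Y=Y']\}=\mathbb E\,q(X,Y),$$
where $q(x,y)=\Pr\{V(x,X')\neq\mathbf 1[Y'=y]\}$ is the error of a single query. The Bayes error of a group is $L(S)=\inf_g\Pr\{g(X^S)\ne Y\}$.

The model of [15] uses symmetric matrices $M^l$, the distance
$$d_M(x,x')=\sum_{l=1}^m(x^l-x'^l)^\top M^l(x^l-x'^l),$$
and the risk $\mathcal E(M,b)=\mathbb E[1+r\,(d_M(X,X')-b)]_+$, where $r=1$ if $Y=Y'$ and $r=-1$ otherwise. A wrong decision has loss at least one, so
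$$\mathcal E(M,b)\ \ge\ \mathrm{err}(\mathbf 1[d_M\le b]).\tag{1}$$
Weighted, kernelized and deep versions of $d_M$ also give additive rules, as do sums of symmetric similarities after a change of sign. Symmetric rules further include maxima, minima and votes. General fusion rules allow weights that depend on the whole query.

## 3 Pairwise errors and Bayes errors

In this section $\mathcal Y=\{0,1\}$. For a nonnegative function $L$ on the subsets of $\mathbb N_m$, define
$$\mathcal A(L)=\operatorname{area}\Big(\bigcup_{S\subseteq\mathbb N_m}[0,L(S)]\times[0,L(S^c)]\Big).$$

**Theorem 1.** *For every distribution and every additive rule $V$,*
$$\mathrm{err}(V)\ge\max_S L(S)L(S^c)\qquad\text{and}\qquad \mathrm{err}(V)\ge\tfrac12\mathcal A(L).$$

*Proof.* Fix $S$ and two queries $x,\tilde x$ with $x^S=\tilde x^S$. The function
$$h(w)=d(x,w)-d(\tilde x,w)$$
depends only on $w^{S^c}$. Suppose that $V(x,X')=\mathbf 1[Y'=0]$ and $V(\tilde x,X')=\mathbf 1[Y'=1]$. Then $h(X')<0$ if $Y'=0$, and $h(X')>0$ if $Y'=1$. So the classifier $\mathbf 1[h>0]$ errs only when one of the two queries does, and
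$$q(x,0)+q(\tilde x,1)\ge L(S^c).\tag{2}$$

Let $\rho_y=\Pr\{X\in\cdot\,,Y=y\}$. The minimum of the $S$-marginals of $\rho_0$ and $\rho_1$ has total mass $L(S)$. Extend it by the conditional laws of $X^{S^c}$ given $(X^S,Y=0)$ and given $(X^S,Y=1)$. This yields a measure $\gamma_S$ of mass $L(S)$ on pairs $(x,\tilde x)$ with $x^S=\tilde x^S$, whose marginals are at most $\rho_0$ and $\rho_1$. Integrating (2) against $\gamma_S$ proves the first inequality.

In each such pair, one of the two terms in (2) is at least $L(S^c)/2$. Hence
$$\Pr\{2q(X,Y)\ge L(S^c)\}\ge L(S).$$
The region under the graph of $t\mapsto\Pr\{2q(X,Y)\ge t\}$, $t\ge0$, therefore contains all the rectangles defining $\mathcal A(L)$. Its area is $2\,\mathrm{err}(V)$. □

The first inequality is an equality when $Y$ is the parity of two independent fair bits and $V=\mathbf 1[x=x']$. The next theorem shows that, up to a factor of four, the Bayes errors impose no further constraint.

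**Theorem 2.** *Let $L_0$ be any nonnegative function on the subsets of $\mathbb N_m$ which is nonincreasing under inclusion and has $L_0(\emptyset)=1/2$. For every $\delta>0$ there is a finitely supported distribution with Euclidean modalities such that:*

1. *$L_0(S)-\delta\le L(S)\le L_0(S)$ for all $S$;*
2. *$\mathcal E(M,b)\le4\mathcal A(L_0)+\delta$ for some symmetric $M^1,\dots,M^m$ and some $b$;*
3. *$\mathrm{err}(\mathbf 1[d_M\le b])\le2\mathcal A(L_0)+\delta$ for some positive definite $M^1,\dots,M^m$ and some $b$.*

*Proof.* Let $\sigma=2Y-1$ be a fair sign. Draw $t$ independently and uniformly from $[0,1)$, and put $\mathcal U=\{S:2L_0(S)>t\}$. This family contains $\emptyset$ and is closed under subsets. For nonempty $S\in\mathcal U$, draw independent shares $r_S$ uniformly from $\mathbb N_N$, where $N\ge\max(2,1/\delta)$. Define $r_\emptyset$ by $\sum_{S\in\mathcal U}r_S=\sigma$. Modality $l$ receives the symbol
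$$a^l=\big(\mathcal U,\ (r_S)_{S\in\mathcal U,\ l\notin S}\big).$$

Consider a nonempty group $T$. If $T\notin\mathcal U$, no member of $\mathcal U$ contains $T$, so the group sees every share and recovers $\sigma$. If $T\in\mathcal U$, the group does not see $r_T$, and $\sigma$ enters its observation only through $\sigma-r_T$. The two possible laws of that variable have total variation distance $2/N$. The conditional Bayes error thus lies in $[1/2-1/N,1/2]$. Since $\Pr\{T\in\mathcal U\}=2L_0(T)$, the first assertion follows.

Call two families $\mathcal U,\mathcal U'$ *compatible* if $S\cup S'\ne\mathbb N_m$ for all $S\in\mathcal U$ and $S'\in\mathcal U'$. Incompatibility implies $t<2L_0(S)$ and $t'<2L_0(S^c)$ for some $S$, so it has probability at most $4\mathcal A(L_0)$. Put $D_l=0$ for incompatible families, and otherwise
$$D_l(a^l,a'^l)=-\sum_{\substack{S\in\mathcal U,\ S'\in\mathcal U'\\ \min (S\cup S')^c=l}}r_S\,r'_{S'}.$$
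This score is symmetric and uses only shares held by modality $l$. For compatible families, $\sum_lD_l=-\sigma\sigma'$.

To realize these scores by matrices, attach to each modality an independent uniform tag $i^l\in\mathbb N_{N'}$. Let $X^l$ be the standard basis vector indexed by $(a^l,i^l)$. This does not change $L$. Give $M^l$ a zero diagonal and off-diagonal entries $-D_l/2$. Unless some pair of tags coincides, which has probability at most $m/N'$, we have $d_M=\sum_lD_l$.

Take $b=0$. In the absence of coinciding tags, compatible pairs have loss zero. Incompatible pairs have loss one and are misjudged with probability $1/2$. All losses are bounded independently of $N'$, so both error bounds hold for large $N'$. Finally, add $cI$ to every block and take $b=2cm$. For large $c$ the blocks are positive definite, and no decision changes unless tags coincide. □

Taking $L_0=1/2$ on singletons and $L_0=0$ on larger sets, we see that three almost useless modalities can be fused almost perfectly. We now show that this requires strong dependence among them.

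**Definition 2.** Put $v_f(S)=\mathbb E\operatorname{Var}(f(X)\mid X^S)$. The modalities are *$\kappa$-dependent*, where $\kappa\ge1$, if for all bounded $f$,
$$v_f(S\cap T)\le\kappa\,\big(v_f(S)+v_f(T)\big)\qquad\text{whenever }S\cup T=\mathbb N_m.\tag{3}$$

**Remark 1.** Suppose that, given $X^{S\cap T}$, the maximal correlation between $X^{S\setminus T}$ and $X^{T\setminus S}$ is at most $\varrho$. On conditionally centered functions, the sum of the two conditional expectation operators then has norm at most $1+\varrho$. Thus (3) holds with constant $1/(1-\varrho)$, and independent modalities have $\kappa=1$.

Jointly Gaussian modalities whose covariance has condition number at most $\kappa$ are $\kappa$-dependent. Indeed, conditioning does not increase the condition number, and Gaussian maximal correlation equals the largest canonical correlation [13, Chapter 10]. The latter is at most $(\kappa-1)/(\kappa+1)$ by Wielandt's inequality [11].

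**Lemma 3** (Harris [9]). *If $T$ is a vector of independent real random variables and $f,g$ are bounded and nonincreasing in each coordinate, then $\mathbb E[f(T)g(T)]\ge\mathbb Ef(T)\,\mathbb Eg(T)$.*

**Theorem 4.** *Suppose that either (i) $V$ is additive and the modalities are $\kappa$-dependent, or (ii) $V$ is any fusion rule, the modalities are independent, and $\kappa=1$. Then*
$$\operatorname{Var}(Y)\,\min_{l\in\mathbb N_m}L(\{l\})\le8\kappa^2\,\mathrm{err}(V).$$

*Proof.* Put $v(S)=\mathbb E\operatorname{Var}(Y\mid X^S)$, so that $v(S)\le L(S)\le2v(S)$. We first show that
$$v(S)v(S^c)\le\mathrm{err}(V)\qquad\text{for all }S.\tag{4}$$
In case (i) this follows from Theorem 1.

In case (ii), let $x^S=\tilde x^S$, $f=V(x,\cdot)$ and $g=V(\tilde x,\cdot)$. Take two copies $(W,Z)$ and $(\tilde W,\tilde Z)$ of $(X,Y)$ which share the coordinates in $S^c$ and are conditionally independent given them. Given these coordinates, $f$ and $g$ are nonincreasing functions of the same independent variables $d_l(x^l,W^l)$, $l\in S$. Lemma 3 gives
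$$\mathbb E f(W)g(\tilde W)\le\mathbb E f(W)g(W)\le\Pr\{f(W)=1,Z=1\}+\Pr\{g(W)=1,Z=0\}.$$
Consequently,
$$\begin{aligned}v(S^c)&=\Pr\{Z=0,\tilde Z=1\}\\&\le\mathbb E f(W)g(\tilde W)+\Pr\{f(W)=0,Z=0\}+\Pr\{g(W)=0,Z=1\}\\&\le q(x,0)+q(\tilde x,1).\end{aligned}$$
Integrating against $\gamma_S$ proves (4).

We finish with a pivot argument, as in Barberà's proof of Arrow's theorem [4]. Since $v=v_\eta+v(\mathbb N_m)$ for $\eta(X)=\mathbb E[Y\mid X]$, the function $v$ satisfies (3). Assume $\operatorname{Var}(Y)>0$ and put $\tau=2\kappa\,\mathrm{err}(V)/\operatorname{Var}(Y)$. By (3), the larger of $v(S)$ and $v(S^c)$ is at least $\operatorname{Var}(Y)/(2\kappa)$. By (4), the smaller is at most $\tau$. In particular $v(\mathbb N_m)\le\tau$.

Let $l\ge1$ be the least index with $v(\{1,\dots,l\})\le\tau$. Then $v(\{l,\dots,m\})\le\tau$ as well. Applying (3) to these two sets gives $L(\{l\})\le2v(\{l\})\le4\kappa\tau$. □

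Conversely, classifying both examples from modality $l$ and comparing the answers is an additive rule with error at most $2L(\{l\})$. For balanced classes, fusion therefore improves on the best single-modality rule by a factor of at most $64\kappa^2$.

## 4 Estimating pairwise errors under independence

With $K$ equally likely classes, rejecting every pair already has error $1/K$. A useful result for many classes must therefore hold on that scale, without losing further powers of $K$. Sections 4.1 and 4.2 prove such a result. In both, the law $\mu$ of $X$ is a product measure.

### 4.1 Sets that are nearly closed under exchanges

For $s\subseteq\mathbb N_m$, let $z_s=z_s(x,x')$ take its coordinates in $s$ from $x$ and its other coordinates from $x'$. The exchange $(x,x')\mapsto(z_s,z_{s^c})$ preserves $\mu\otimes\mu$. With $s$ uniform and independent of $(X,X')$, define
$$\Delta(A)=\Pr\{X,X'\in A,\ (z_s,z_{s^c})\notin A\times A\},\qquad\beta(A)=\inf_{R\text{ a box}}\mu(A\triangle R).$$

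We use the following bound for the product test of Harrow and Montanaro [10].

**Lemma 5** (Soleimanifar and Wright [21, Theorem 15]). *Let $\psi\in L^2(\mu)$ be a real unit vector. Let $\omega$ be the supremum of $|\langle\psi,\phi_1\otimes\dots\otimes\phi_m\rangle|^2$ over complex unit vectors $\phi_l\in L^2(\mu_l)$. Then*
$$\mathbb E\,\psi(X)\psi(X')\psi(z_s)\psi(z_{s^c})\le\tfrac23+\tfrac13\omega^2.$$

The left side is the acceptance probability of the test. The result is stated in [21] for finite-dimensional factors. It extends to our setting because finite sums of product vectors are dense and both sides are continuous in $\psi$.

**Lemma 6.** *Every set $A$ satisfies $\mu(A)\beta(A)\le600\,\Delta(A)$.*

*Proof.* Assume $\mu(A)>0$ and fix $\eta>3\Delta(A)/\mu(A)^2$. It suffices to prove $\beta(A)\le200\eta\,\mu(A)$. The empty box allows us to assume $\eta\le1/200$.

Lemma 5 with $\psi=\mathbf 1_A/\sqrt{\mu(A)}$ gives $1-\omega\le1-\omega^2<\eta$. Replacing the factors by their absolute values, we obtain nonnegative unit vectors $\phi_l$ and $c>0$ such that $\phi=\prod_l\phi_l$ satisfies $\|\phi-c\mathbf 1_A\|_2^2\le\eta$. We shall round $\phi$ to a box.

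Under the product probability measure $\pi=\phi^2\mu$, the variables $\xi_l=\ln\phi_l$ are finite and independent. With $\xi=\sum_l\xi_l-\ln c$, we have $\mathbb E_\pi(1-e^{-\xi}\mathbf 1_A)^2\le\eta$. The elementary inequality
$$(1-e^{-u})^2\ge\tfrac13\min(1,u^2)\tag{5}$$
then gives $\mathbb E_\pi\min(1,\xi^2)\le3\eta$.

Let $\chi_l$ be the characteristic function of $\xi_l$. For $t\in[0,2]$ we have $1-\cos(t\xi)\le2\min(1,\xi^2)$, so $\prod_l|\chi_l(t)|\ge1-6\eta$. If $\xi_l'$ is an independent copy of $\xi_l$, then
$$\sum_l\mathbb E_\pi\big[1-\cos t(\xi_l-\xi_l')\big]=\sum_l\big(1-|\chi_l(t)|^2\big)\le-2\ln(1-6\eta)\le13\eta.$$
Average over $t\in[0,2]$ and use $1-\sin(2u)/(2u)\ge\frac12\min(1,u^2)$. Fixing suitable values $c_l$ of the $\xi'_l$ yields
$$\sum_l\theta_l\le26\eta,\qquad\theta_l:=\mathbb E_\pi\min\big(1,(\xi_l-c_l)^2\big).$$

Put $R_l=\{|\xi_l-c_l|\le1\}$ and $R=\prod_lR_l$. Since $(1-e^u)^2\le3u^2$ on $[-1,1]$,
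$$\|\phi_l-e^{c_l}\mathbf 1_{R_l}\|_2^2=\mathbb E_\pi(1-e^{c_l-\xi_l}\mathbf 1_{R_l})^2\le3\theta_l<1.$$
Cosines multiply under tensor products, so $\sin^2\angle(\phi,\mathbf 1_R)\le78\eta$. The triangle inequality for angles gives
$$\sin^2\angle(\mathbf 1_A,\mathbf 1_R)\le(1+\sqrt{78})^2\eta\le\nu:=100\eta\le\tfrac12.$$
This means $\mu(A\cap R)^2\ge(1-\nu)\mu(A)\mu(R)$. Hence $a=\mu(A\cap R)/\mu(A)$ lies in $[1-\nu,1]$, and
$$\frac{\mu(A\triangle R)}{\mu(A)}\le1-2a+\frac{a^2}{1-\nu}\le\frac{\nu}{1-\nu}\le200\eta.\qquad\square$$

### 4.2 Independent modalities and many classes

For families $\mathcal P,\mathcal Q$ of subsets of $\mathbb N_m$, let $\mathcal P\,\square\,\mathcal Q$ consist of those $s$ for which some $J\subseteq\mathbb N_m$ has the following property: every set agreeing with $s$ on $J$ lies in $\mathcal P$, and every set agreeing with $s$ on $J^c$ lies in $\mathcal Q$.

**Lemma 7** (Reimer [20]). *Under the uniform measure, $\Pr(\mathcal P\,\square\,\mathcal Q)\le\Pr(\mathcal P)\Pr(\mathcal Q)$.*

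Write $p_y=\Pr\{Y=y\}$, and measure the distance of the classes from boxes by
$$\Gamma=\sum_{y}p_y\inf_{R\text{ a box}}\Pr\big(\{Y=y\}\triangle\{X\in R\}\big).$$

**Theorem 8.** *Let the modalities be independent, and let $C=13000$.*

*(i) Every symmetric rule satisfies $\Gamma\le C\,\mathrm{err}(V)$.*

*(ii) If all $p_y\ge p>0$, every fusion rule satisfies $\Gamma\le Cp^{-2}\,\mathrm{err}(V)$.*

For $K$ equally likely classes, part (i) says that an error of $\epsilon/K$ forces the classes to lie, on average, within relative distance $C\epsilon$ of boxes. We have not optimized $C$.

*Proof.* Write $\varepsilon=\mathrm{err}(V)$. Represent the label noise by an extra independent modality, uniform on $[0,1]$ and with score zero. On the enlarged space the label is a function of the input. Denote the classes by $C_1,C_2,\dots$, ordered so that $p_1\ge p_2\ge\dots>0$. From now on $\mu$, $\beta$, $\Delta$ and the exchanges refer to this space.

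Choose $x_y\in C_y$ whose query error is at most its average over $C_y$, and let $B_y=\{w:V(x_y,w)=1\}$. Then
$$\sum_yp_y\,\mu(B_y\triangle C_y)\le\varepsilon.\tag{6}$$
The set $B_y$ does not depend on the extra coordinate. Its distance to a box $R\times I$ is therefore a convex combination of its distances to $R\times[0,1]$ and to $\emptyset$. Two applications of the triangle inequality give
$$\Gamma\le2\varepsilon+\sum_yp_y\,\beta(C_y).\tag{7}$$

*Proof of (i).* Trim the classes to
$$A_y=(C_y\cap B_y)\setminus\bigcup_{j<y}B_j.$$
The ordering of the classes and (6) give
$$\sum_yp_y\,\mu(C_y\setminus A_y)\le\sum_yp_y\,\mu(C_y\setminus B_y)+\sum_jp_j\sum_{y>j}\mu(B_j\cap C_y)\le\varepsilon.\tag{8}$$
Thus $G=\bigcup_yA_y\times A_y$ omits same-class pairs of measure at most $2\varepsilon$, and $\Pr\{V\ne\mathbf 1_G\}\le3\varepsilon$.

For a fixed pair $(x,x')$, put
$$g_y=\Pr\nolimits_s\{z_s\in A_y,\ z_{s^c}\in A_y\},\qquad t_k=\sum_{y\le k}g_y,\qquad\tau=1-\sum_yg_y.$$
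By symmetry, $V(z_s,z_{s^c})$ does not depend on $s$. It therefore differs from $\mathbf 1_G(z_s,z_{s^c})$ for at least a fraction $\min(\tau,1-\tau)$ of the sets $s$. Since exchanges preserve the measure,
$$\mathbb E\min(\tau,1-\tau)\le3\varepsilon.\tag{9}$$

The main step is to prove that
$$\sqrt{t_k}-t_k\le\tau\qquad\text{for every }k.\tag{10}$$
Let $\mathcal P=\{s:z_s\in B_1\cup\dots\cup B_k\}$ and $\mathcal Q=\{s:s^c\in\mathcal P\}$. By the trimming, no set counted by $g_y$ with $y>k$ belongs to $\mathcal P$. Hence $\Pr(\mathcal P)=\Pr(\mathcal Q)\le t_k+\tau$.

Now let $s$ be counted by $g_y$ for some $y\le k$, so that $z_s,z_{s^c}\in B_y$. Define
$$J=\{l:\ d_l(x_y^l,z_s^l)\le d_l(x_y^l,z_{s^c}^l)\}.$$
If $s'$ agrees with $s$ on $J$, then each score of $z_{s'}$ against $x_y$ is at most the corresponding score of $z_s$. Monotonicity gives $z_{s'}\in B_y$. If $s'$ agrees with $s$ on $J^c$, the same comparison with $z_{s^c}$ gives $z_{(s')^c}\in B_y$. Thus $s\in\mathcal P\,\square\,\mathcal Q$. Lemma 7 yields $t_k\le(t_k+\tau)^2$, which is (10).

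We deduce that
$$\sum_yg_y(1-g_y)\le7\min(\tau,1-\tau).\tag{11}$$
For $\tau\ge1/2$ this is immediate. Otherwise, let $k$ be the least index with $t_k>1/4$. By (10),
$$t_{k-1}\le\sqrt{t_{k-1}}-t_{k-1}\le\tau,\qquad1-t_k\le3(\sqrt{t_k}-t_k)\le3\tau.$$
So $g_k\ge1-4\tau$, and the left side of (11) is at most $(1-g_k)+(1-\tau-g_k)\le7\tau$.

Two independent uniform exchanges differ by a uniform exchange, so $\mathbb E\,g_y(1-g_y)=\Delta(A_y)$. By (9) and (11), $\sum_y\Delta(A_y)\le21\varepsilon$. Since $\beta(A_y)\le p_y$, we also have
$$p_y\beta(C_y)\le2p_y\,\mu(C_y\setminus A_y)+\mu(A_y)\beta(A_y).$$
Lemma 6, (7) and (8) now give $\Gamma\le(4+600\cdot21)\varepsilon$.

*Proof of (ii).* Suppose that $x,x'$ lie in one class and $z=z_s$ lies in another. Let $q_x,q_{x'},q_z$ be their query errors. Put $f=V(x,\cdot)$, $f'=V(x',\cdot)$ and $g=V(z,\cdot)$, and let $I_s$ integrate out the coordinates in $s$.

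The queries $x$ and $z$ agree on $s$, so Lemma 3 applied to those coordinates gives
$$q_x+q_z\ge\int fg\,d\mu\ge\int f\,I_sg\,d\mu\ge\int f'\,I_sg\,d\mu-q_x-q_{x'}.$$
The queries $x'$ and $z$ agree on $s^c$, so a second application gives
$$\int f'\,I_sg\,d\mu=\int I_sf'\,I_sg\,d\mu\ge\int f'\,d\mu\int g\,d\mu\ge p^2-q_{x'}-q_z.$$
Hence $q_x+q_{x'}+q_z\ge p^2/2$. Each of the three points has law $\mu$, so by Markov's inequality this configuration has probability at most $6\varepsilon/p^2$. Counting both hybrids gives $\sum_y\Delta(C_y)\le12\varepsilon/p^2$. Lemma 6 and (7) finish the proof. □

An exact partition into $K$ boxes involves at most $K-1$ coordinates, a fact related to Tarsi's lemma [1]. A robust version gives the following consequence.

**Corollary 1.** *Let the modalities be independent, with $K$ classes of probability at least $p$ each. Some group $J$ with $|J|\le K-1$ satisfies $L(J)\le32K\Gamma/p^2$. In particular, $L(J)\le32CKp^{-2}\,\mathrm{err}(V)$ for every symmetric rule, and $L(J)\le32CKp^{-4}\,\mathrm{err}(V)$ for every fusion rule.*

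*Proof.* Fix $\delta>\Gamma/p$ and boxes $R_y$ with $\sum_y\Pr(\{Y=y\}\triangle\{X\in R_y\})\le\delta$. It suffices to find $J$ with $L(J)\le32K\delta/p$, so assume $\delta<p/(32K)$. Then $\mu(R_y)\ge p/2$, and $\Sigma=\sum_y\mathbf 1_{R_y}$ satisfies $\mathbb E|\Sigma-1|\le\delta$. Let $R_y^S$ be the box which retains only the constraints of $R_y$ in $S$. Call $S$ *heavy* if $\mu(R_y^S)<3/4$ for some $y$, and *light* otherwise.

Suppose that $S_1,\dots,S_K$ are disjoint heavy sets, with witnesses $y_1,\dots,y_K$. Let $h_0=1$, and let $h_j$ be the centered indicator of $R_{y_j}^{S_j}$. Define $u_0,\dots,u_K\in\mathbb R^K$ by
$$u_j(y)=\sqrt{\mu(R_y)}\ \mathbb E[h_j\mid X\in R_y].$$
Then $\|u_j\|^2\ge p/32$. Conditioning on a box preserves independence, so for $i\ne j$,
$$|\langle u_i,u_j\rangle|=|\mathbb E[\Sigma h_ih_j]|=|\mathbb E[(\Sigma-1)h_ih_j]|\le\delta.$$
The Gram matrix of these $K+1$ vectors in $\mathbb R^K$ is strictly diagonally dominant, which is impossible. So there are at most $K-1$ disjoint heavy sets.

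Next let $S$ be light. Condition on $X^{S^c}$ and put $T=\{y:X\in R_y^{S^c}\}$. The conditional mean of $|\Sigma-1|$ is at least $\sum_{y\in T}(1-\mu(R_y^S))$. This is clear for $|T|\le1$, and for $|T|\ge2$ it follows from $\frac34|T|-1\ge\frac14|T|$. Averaging gives $\sum_y\mu(R_y^{S^c}\setminus R_y)\le\delta$. Classifying by the boxes $R_y^{S^c}$ thus shows that $L(S^c)\le2\delta$. Resampling $X^S$ and then redrawing the label therefore changes the label with probability at most $4\delta$.

Scan $1,\dots,m$, closing an interval as soon as it becomes heavy, and let $J$ consist of the last indices of the closed intervals. Then $|J|\le K-1$, and $J^c$ is a union of $|J|+1$ light sets, possibly empty. Resample these sets in turn. The final label is a randomized prediction of $Y$ from $X^J$, with error at most $4K\delta$. □

### 4.3 Conditionally independent modalities

Consider two equally likely classes, and suppose that the modalities are independent given the label. Let $P_l,Q_l$ be the two conditional laws of $X^l$, with Bhattacharyya distance
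$$\alpha_l=-\ln\int\sqrt{dP_l\,dQ_l}.$$
Comparing the Bayes classifications of two examples has pairwise error at most $\exp(-\sum_l\alpha_l)$. Additive rules obey a different law.

**Theorem 9.** *With $\Xi=\sum_l\min(\alpha_l,\alpha_l^2)$,*
$$\tfrac18\,e^{-90\,\Xi}\le\inf_{V\ \mathrm{additive}}\mathrm{err}(V)\le e^{-\Xi/240}.$$

*Proof.* If some $\alpha_l$ is infinite, that modality gives error zero. Otherwise, drop the index $l$ for the moment. Write the densities of $P,Q$ with respect to $(P+Q)/2$ as $1\pm\phi$. Under this reference measure, $\mathbb E\phi=0$ and $e^{-\alpha}=\mathbb E\sqrt{1-\phi^2}$. Hence $\zeta=\mathbb E\phi^2$ satisfies
$$1-e^{-\alpha}\le\zeta\le2\alpha.\tag{12}$$

For the lower bound, let $T_l=\frac12(P_l\otimes Q_l+Q_l\otimes P_l)$ and define two laws on $\mathcal X_l^4$:
$$\Lambda_l=\tfrac12\big(P_l^{\otimes2}\otimes Q_l^{\otimes2}+Q_l^{\otimes2}\otimes P_l^{\otimes2}\big),\qquad\Theta_l=T_l\otimes T_l.$$
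Consider $D=d(w_1,w_2)+d(w_3,w_4)$. Under $\Lambda=\bigotimes_l\Lambda_l$, it is distributed as the sum of two within-class distances, one from each class. Under $\Theta=\bigotimes_l\Theta_l$, symmetry of the scores makes it a sum of two between-class distances. A union bound and Le Cam's inequality [22, Lemma 2.3] give
$$4\,\mathrm{err}(V)\ge\Lambda(D>2b)+\Theta(D\le2b)\ge\tfrac12\prod_l\varrho_l^2,\qquad\varrho_l=\int\sqrt{d\Lambda_l\,d\Theta_l}.$$

Each product component of $\Lambda_l$ differs from each component of $\Theta_l$ in two factors. Joint concavity gives $\varrho_l\ge e^{-2\alpha_l}$. Moreover, writing $\phi_i$ for the value of $\phi$ at the $i$-th point, the two densities are
$$\lambda=(1+\phi_1\phi_2)(1+\phi_3\phi_4)-(\phi_1+\phi_2)(\phi_3+\phi_4),\qquad\theta=(1-\phi_1\phi_2)(1-\phi_3\phi_4).$$
The monomials are orthogonal and there are no linear terms. Therefore
$$1-\varrho_l=\tfrac12\mathbb E(\sqrt\lambda-\sqrt\theta)^2\le\mathbb E(\lambda-1)^2+\mathbb E(\theta-1)^2=8\zeta^2+2\zeta^4\le40\alpha_l^2.$$
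Use this estimate when $\alpha_l\le1/20$, and the previous one otherwise. In both cases $-\ln\varrho_l\le45\min(\alpha_l,\alpha_l^2)$, which proves the lower bound.

For the upper bound, encode the classes of $P$ and $Q$ by $\sigma=1$ and $\sigma=-1$. Take $d_l=-g_l$ and $b=0$. Given the two labels, the error is at most $\prod_l\mathbb E\,e^{-\sigma\sigma'g_l}$.

If $\alpha\le5$, choose $g=\phi(x)\phi(x')/8$. Given the label, $\sigma\phi$ has mean $\zeta$ and second moment at most $2\zeta$. Using $e^u\le1+u+u^2$ for $|u|\le1$, then (12) and (5), we get
$$\mathbb E\,e^{-\sigma\sigma'g}\le1-\zeta^2/16\le\exp\big(-\min(\alpha,\alpha^2)/240\big).$$
If $\alpha>5$, choose $g=\frac\alpha2\operatorname{sgn}\phi(x)\operatorname{sgn}\phi(x')$, with $\operatorname{sgn}0=1$. Each sign differs from its label with probability at most $e^{-\alpha}$. The corresponding factor is thus at most $3e^{-\alpha/2}\le e^{-\alpha/4}$. Multiplying over $l$ completes the proof. □

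### 4.4 Specific examples

**Example 1** (a linear label). Let $m$ be even, $X\sim N(0,I_m)$ and $Y=\mathbf 1[\sum_lX^l>0]$. Half of the modalities have Bayes error $1/4$, so every additive rule has error at least $1/16$. The cross-modal similarity $(\sum_lx^l)(\sum_lx'^l)$ has error zero.

**Example 2** (many weak views). Given a fair sign $\sigma$, let the $X^l$ be independent with law $N(\sigma m^{-1/3},1)$. Then $\alpha_l=m^{-2/3}/2$ and $\Xi\to0$. Every additive rule has error at least $1/8-o(1)$. In contrast, the rank-one distance $(\sum_l(x^l-x'^l))^2$ on the concatenated vector, with threshold $m^{4/3}$, has error tending to zero.

**Example 3** ($K-1$ modalities can be needed). Take $K-1$ independent fair bits. Let $Y$ be the index of the first bit equal to one, or $K$ if there is none. Put
$$d_l(0,0)=0,\qquad d_l(0,1)=d_l(1,0)=2^{-l},\qquad d_l(1,1)=-2^{-l},\qquad b=0.$$
The first nonzero score determines the sign of the sum, so the error is zero. Every proper subgroup has positive Bayes error.

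**Example 4** (symmetry is needed in Theorem 8(i)). Take two independent bits of mean $a\le1/2$, and let $Y=X^1X^2$. The fusion rule $V(x,x')=\mathbf 1[x^1x^2=0]\,\mathbf 1[x'^1x'^2=0]$ has error $a^4$. The larger class differs from every box in at least one atom, so $\Gamma\ge(1-a^2)a^2$.

Table 1 collects the estimates, up to absolute constants.

| Modalities | Classes | Rules | Least pairwise error |
|---|---|---|---|
| arbitrary | two | additive | $\gtrsim\mathcal A(L)$, sharp for every balanced $L$ |
| $\kappa$-dependent | two, balanced | additive | between $\kappa^{-2}\min_lL(\{l\})$ and $\min_lL(\{l\})$ |
| independent | two, balanced | all | $\asymp\min_lL(\{l\})$ |
| independent | arbitrary | symmetric | $\gtrsim\Gamma$ |
| independent given $Y$ | two, balanced | additive | $\exp(-\Theta(\Xi))$ |

Table 1: Approximation errors of fusion rules.

## 5 Discussions

**Consequences for regularized metric learning.** Let $(M_{\boldsymbol z},b_{\boldsymbol z})$ be the regularized minimizer of [15], and let $\mathcal E_{\boldsymbol z}$ be its empirical risk. Theorem 3 there gives, with high probability, $\mathcal E(M_{\boldsymbol z},b_{\boldsymbol z})\le\mathcal E_{\boldsymbol z}+\Omega_n$. Here $\Omega_n$ is of order $n^{-1/2}$ for bounded inputs and fixed regularization. On that event, (1) and Theorem 1 give
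$$\mathcal E_{\boldsymbol z}\ge\tfrac12\mathcal A(L)-\Omega_n,\qquad\min\big(L(S),L(S^c)\big)\le\sqrt{\mathcal E_{\boldsymbol z}+\Omega_n}\quad\text{for all }S.$$
A small training loss therefore does certify that an accurate classifier exists. It also certifies that, in every split of the modalities, one side suffices for such a classifier. Under the assumptions of Theorem 4, one modality suffices.

**Relative comparisons.** The obstruction persists for the triplet supervision used in [17, 23]. For two classes, draw $X^+$ from the class of $X$ and $X^-$ from the other class, independently given $Y$. Every summed distance satisfies
$$\Pr\{d(X,X^+)\ge d(X,X^-)\}\ge\tfrac12L(S)L(S^c)^2.$$
To see this, take $x,\tilde x,h$ as in Theorem 1, and independent $W_0,W_1$ from the two classes. If the queries $(x,0)$ and $(\tilde x,1)$ both order $W_0,W_1$ correctly, then $h(W_0)<h(W_1)$. The laws of $W_0^{S^c}$ and $W_1^{S^c}$ dominate a common measure of mass $L(S^c)$, so $\Pr\{h(W_0)\ge h(W_1)\}\ge L(S^c)^2/2$. Integrating against $\gamma_S$ gives the claim.

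**Choice of architecture.** Our bounds concern judgments about randomly drawn pairs or triplets. They do not rule out consistency of local methods, such as nearest neighbors, under a summed distance. They also do not apply when the modalities are mixed before the examples are compared. In Examples 1 and 2, a single rank-one matrix with cross-modal entries removes an error that arbitrarily rich per-modality encoders cannot remove.

## 6 Conclusions

We determined how much a summed distance can gain over its parts, in terms of the Bayes errors of groups of modalities. Under weak dependence and with two balanced classes, the gain is at most a constant factor. With independent modalities and many classes, monotone fusion of distances recognizes only classes that are nearly conjunctions. Two questions remain.

First, Theorem 2 shows sharpness among distributions with prescribed Bayes errors, rather than for each individual distribution. Theorems 4 and 9 give two-sided estimates under additional assumptions. A comparably simple estimate for every distribution would be of interest.

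Second, Theorem 8 requires independence, and Theorem 4 covers weak dependence only for two classes. We do not know whether additive rules satisfy an analogue of Theorem 8(i) for $\kappa$-dependent modalities, with a constant independent of the number of classes.
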